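# Tight Probing Bounds for Multi-Source Network Tomography when Noise Accumulates along Paths

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-source tomography recovers a tree on $p$ hosts from noisy pairwise measurements such as latencies. Krishnamurthy and Singh showed that $O(p\log^2p)$ selective probes suffice for every bounded-degree tree, however unbalanced, if the noise in each measurement has a fixed scale relative to the shortest link. Latency noise, however, is added link by link. We show that when each link contributes independent noise of fixed scale, the worst-case probing complexity of bounded-degree trees is $\Theta(p^{3/2})$. The lower bound holds for all adaptive randomized algorithms, even if all physical links are identical. Perfectly synchronized packet pairs reduce the cost to $O(p\log^3p)$, so giving up synchronization has a polynomial price. We also settle the original fixed-scale model. If the maximum degree is $l$ and the noise level $\sigma$ is at least the minimum link length $\gamma$, its complexity is $\Theta((\sigma/\gamma)^2\,pl\log p)$.**

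## I. Introduction

Network tomography infers the interior of a network from measurements between its end hosts. Single-source methods rely on multicast or on packets sent back to back. Multi-source methods need only ordinary pings, and it is natural to ask what this convenience costs.

The results of Krishnamurthy and Singh [1] suggest that it costs very little. Consider a tree with $p$ leaves, degree at most $l$ and edge lengths at least $\gamma$. Suppose each measurement has subgaussian noise of scale $\sigma^2$, and write $s=\sigma^2/\gamma^2$. For $s\ge1$, their algorithm PEARLRECONSTRUCT recovers the tree from $O(spl\log^2p)$ probes. Its advance over earlier tomography algorithms is that the tree may be arbitrarily unbalanced.

An unbalanced tree has long paths, and if each link adds its own jitter, then long paths are noisier than short ones. Applying the guarantee of [1] with the variance of the longest path gives a bound that can exceed $p^2$. One might hope to do better by measuring only nearby pairs, since these determine the tree. But the algorithm must first discover which pairs are nearby, and we show that this discovery is expensive.

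We let the noise scale on a path of $h$ edges be at most $\sigma^2h^\alpha$. The model of [1] is $\alpha=0$, and independent link noise gives $\alpha=1$. Our contributions, all for sufficiently large $p$, are the following.

1) **Accumulating noise.** For $\alpha=1$, $3\le l\le p/\log^{12}p$ and $1\le s\le(p/l)^{1/3}$, the worst-case probing complexity is
$$\Theta\big(\sqrt{sl}\;p^{3/2}\big).$$
More generally, for fixed $l\ge3$, $s\ge1$ and $\alpha\in(0,1]$, it is $\Theta(p^{1+\alpha/(1+\alpha)})$. Thus any polynomial growth of the noise rules out $p\operatorname{polylog}p$ probes. The lower bound extends to $\alpha\le2$, but we do not prove a matching upper bound for $\alpha>1$.

2) **The value of synchronization.** With independent link noise and $s\ge1$, perfectly synchronized packet pairs recover every tree using $O(spl\log^3p)$ probes.

3) **Fixed-scale noise.** For $\alpha=0$, all $3\le l\le p$ and all $s\ge1$, the complexity is $\Theta(spl\log p)$. The bound of [1] can therefore be improved by one factor of $\log p$ and no further.

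Section II reviews related work and Section III defines the problem. Section IV proves the lower bounds, and Section V gives the algorithms. Three technical lemmas are proved in the Appendix.

## II. Related Work

With exact distances, trees can be built by inserting one leaf at a time [2], [3]. The optimal number of queries is of order $pl\log_lp$. See King, Zhang and Zhou [4] for the deterministic lower bound, Bastide and Groenland [5] for randomized lower bounds over a range of $l$, and Devroye, Lugosi and Zwiernik [6] for a randomized algorithm that also tolerates uniformly small errors. Tomography algorithms that tolerate additive noise appear in [1], [7]. Bhamidi, Rajagopal and Roch [8] study independent link delays under multicast.

Distance-dependent accuracy is familiar in phylogenetics, and our use of nearby leaves in quartet tests comes from Erdős et al. [9]. Closest in spirit to our main result is the trade-off in [4] between DNA sequence length and the number of distance queries. There, accuracy is limited by the given sequences. Here any pair can be measured to any accuracy by repetition, and the lower bound must cover every way of allocating the repetitions. To our knowledge, no lower bound of the form $p^{1+\Omega(1)}$ was known for bounded-degree trees under link-level noise.

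For binary trees, $O(p\log p)$ noisy quartet or triplet queries suffice [10], [11]. Our fixed-scale upper bound is a short extension of this idea. It combines multiplicative-weights search [12], [13] with median elimination [14]. The new part of that result is the lower bound for growing $l$, which is related to logarithmic overheads in noisy computation [15], [16]. Its proof also answers a question of Emamjomeh-Zadeh and Kempe [11].

Our change-of-measure arguments follow the bandit literature [17], [18]. Locating a vertex coarsely by landmarks is a standard device in graph reconstruction [19]. Our certification step is in the spirit of empirical Bernstein bounds [20].

## III. Background and Problem Formulation

Let $\mathcal T$ be a tree whose leaves are the $p$ labeled hosts. Its internal nodes have degree between $3$ and $l$, and its edges have length at least $\gamma$. Write $d(u,v)$ for the length of the path from $u$ to $v$, and $h(u,v)$ for its number of edges. We rescale so that $\gamma=1$ and $\sigma^2=s$.

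A random variable $Y$ has **scale** at most $\nu$ if $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\nu\lambda^2/2}$ for all real $\lambda$.

**Definition 1.** *In the **additive noise model with exponent $\alpha$**, each pair of hosts $x,y$ has a distribution with mean $d(x,y)$ and scale at most $s\,h(x,y)^\alpha$. A **probe** returns a fresh independent sample from the distribution of a chosen pair.*

If every edge adds independent centered noise of scale at most $s$, the definition holds with $\alpha=1$. If the edge noises within a probe may be arbitrarily correlated, it holds with $\alpha=2$.

**Problem 1.** *Given $p,l,s,\alpha$, recover the leaf-labeled topology of $\mathcal T$ with probability at least $2/3$ on every instance, using adaptively chosen probes.*

Let $N_\alpha(p,l,s)$ be the infimum, over randomized algorithms solving Problem 1, of the worst-case expected number of probes. Logarithms are natural unless marked, $\Lambda=\log p$, and $p$ is sufficiently large. The letters $c,C$ denote positive absolute constants, and $O_\alpha$ hides dependence on $\alpha$ only.

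We use the chain rule for adaptive experiments, as in [17], [18]. Suppose an algorithm with finite expected cost runs in environments $P$ and $Q$. The divergence $\mathrm{KL}(P\|Q)$ between the laws of its transcript equals the $P$-expectation of the sum of the divergences of the individual probes it makes.

## IV. Lower Bounds

### A. Fixed-Scale Noise

Our first family has order $pl$ places where a pair of sibling hosts might be hidden, and order $p$ pairs that must all be found. Excluding a typical place then takes order $s\log p$ probes.

**Theorem 1.** *For $3\le l\le p$ and $s>0$, we have $N_0(p,l,s)\ge c\,spl\log p$.*

*Proof:* First let $l\ge4$. Set $g=\min\{l-1,\lfloor p/2\rfloor\}$ and form $G=\lfloor p/g\rfloor$ groups of $g$ hosts. Join the hosts of each group to a router by edges of length $2$. Make these routers and the leftover hosts the leaves of a fixed tree with unit edges and internal degree $3$. All noise is $\mathcal N(0,s)$.

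To *pair* two hosts $x,y$ of a group, attach them by unit edges to a new node at distance $1$ from their router. This changes $d(x,y)$ from $4$ to $2$ and changes no other distance. Let $j=\lfloor p/100\rfloor$. Let $\mathcal A$ and $\mathcal B$ consist of the trees with exactly $j$ and $j+1$ disjoint pairs, respectively. Write $A\to B$ if $B$ is obtained from $A$ by adding a pair. Each $A$ has at least $(g-1)(Gg/2-2j)\ge cpl$ successors.

For $l=3$, use groups $\{x,y,z\}$ in which either $\{x,y\}$ or $\{x,z\}$ is paired. Let $\mathcal A$ and $\mathcal B$ have exactly $j$ and $j+1$ groups in the second state, and let $A\to B$ mean that one group is switched to that state.

In both cases:

- each $A$ has at least $cpl$ successors;
- each $B$ has exactly $j+1$ predecessors, with distinct topologies;
- different successors of $A$ alter disjoint sets of distances, each by $2$.

Consider an algorithm with worst-case expected cost $N$. A probe of an altered distance contributes divergence $2/s$, so for every $A$,
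$$\sum_{B:A\to B}\mathrm{KL}(P_A\|P_B)\le 2N/s .$$
The average divergence over all related $A,B$ is therefore at most $2N/(cspl)$.

Let $q_{AB}=P_B(\text{output }A)$. For fixed $B$ these numbers sum to at most $1$, so their average over related $A,B$ is at most $1/(j+1)$. Since $P_A(\text{output }A)\ge2/3$, data processing gives
$$\mathrm{KL}(P_A\|P_B)\ge\tfrac23\log(1/q_{AB})-\log2 .$$
By Jensen's inequality, the average divergence is at least $\frac23\log(j+1)-\log2$. Comparing the two bounds proves the theorem. ∎

**Remark.** Emamjomeh-Zadeh and Kempe [11] ask whether $O(pl\log_lp)$ triplet queries can recover a rooted tree of degree $l$ under noise. The same proof shows that they cannot when $l\to\infty$. Root the trees outside the groups, and let each answer be replaced, with a fixed probability in $(0,1/2)$, by a uniformly random wrong answer. Pairing $x,y$ affects only triples containing both. Each query thus contributes bounded divergence for at most three successors, so $\Omega(pl\log p)$ queries are needed.

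### B. Accumulating Noise

Our main construction has a shallow hub with about $p/L$ arms, each of length about $L$. Take $\alpha=1$ and constant $l,s$, and consider a host far out on an unknown arm. It can try the arms one by one, at a cost of about $p/L$. Or it can resolve the branchings of the hub, where a signal of constant size must be detected in noise of variance about $L$. The costs balance at $L=\sqrt p$. We show that no mixture of these strategies does better, and that the hosts cannot share the cost.

**Theorem 2.** *Let $0\le\alpha\le2$, $s>0$, $l\ge3$ and $1\le L\le p/(2000\,l)$. Then*
$$N_\alpha(p,l,s)\ge c\,p\,\min\{\,lsL^\alpha,\ lL^2,\ p/L\,\}.\tag{1}$$
*This holds already for Gaussian noise and trees with edge lengths in $\{1,2\}$ and diameter $O(L+\log p)$.*

*Proof:* **The network.** We describe a physical network whose links all have length $1$. Choose an integer $H\ge1$ so that $k=l\,2^{H-1}$ satisfies
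$$p/(32L)<k\le p/(16L).$$
Then $k>187$. The *hub* consists of a root with $l$ children, each the root of a complete binary tree of depth $H-1$. It has $k$ tips, at depth $H$.

Let $m=\lfloor7p/(8k)\rfloor-1$, so that $L\le m\le28L$. From each tip grow an *arm*, a path of $2m$ links that ends in a host. Attach one more host to each arm node at distance $0,2,\dots,2m-2$ from the tip. These $k(m+1)$ hosts have fixed, known labels.

A *port* is an arm node whose distance from its tip is odd and at least $m$. There are at least $km/2\ge3p/8$ ports. The remaining $M=p-k(m+1)$ hosts are *mobile*, and $p/8\le M\le3p/16$. Attach them to distinct ports uniformly at random. At most half of the ports are occupied.

Suppressing nodes of degree two gives an admissible tree with the stated edge lengths and diameter. Its topology determines the arm of every mobile host. Let a probe at distance $\lambda$ have law
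$$\mathcal G_\lambda=\mathcal N(\lambda,\ s\lambda^\alpha/4).$$
This is admissible because $\lambda\le2h$. For $\alpha=1$, it is the result of independent $\mathcal N(0,s/4)$ noise on every physical link.

**One mobile host.** Put
$$V=\min\{sL^\alpha,L^2\},\qquad n=\lfloor10^{-4}\min\{k,lV\}\rfloor .$$
Fix a mobile host $x$. Let $E$ be the event that the algorithm halts after at most $n$ probes involving $x$ and places $x$ on the correct arm. We claim that $\mathbb P(E)\le1/6$.

Condition on the positions of all other hosts. The laws of probes not involving $x$ do not depend on the position of $x$, so we regard these probes as internal randomness. Stop the algorithm if it requests an $(n+1)$st probe involving $x$.

The port of $x$ is uniform over the free ports, which are at least half of all ports. Hence the conditional probability of $E$ is at most twice its value when $x$ is attached to a uniformly random port, occupied or not. In this latter experiment, condition also on the depth $D$ of $x$. Its arm $a$ is then uniform.

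For a host $y$, let $J(a,y)\in\{0,\dots,H\}$ be the depth of the deepest hub node above both arm $a$ and the arm of $y$. We compare three environments, which answer a probe $(x,y)$ by a sample from $\mathcal G_\lambda$:

- $P_a$ uses the true distance $\lambda$ when $x$ is on arm $a$;
- $P'_a$ uses $\lambda=D+\operatorname{depth}(y)-2J(a,y)$;
- $Q$ uses $\lambda=D+\operatorname{depth}(y)$, and does not depend on $a$.

The first two agree unless $y$ is on arm $a$. Let $F_a$ be the event that the stopped algorithm either probes $x$ against a host on arm $a$, or halts and places $x$ on arm $a$. Coupling the runs until the first such probe gives
$$P_a(E)\le P_a(F_a)=P'_a(F_a).\tag{2}$$
In any run, at most $n+1$ of the events $F_a$ occur. Therefore
$$\mathbb E_a\,Q(F_a)\le(n+1)/k.\tag{3}$$

It remains to compare $Q$ with $P'_a$. Consider a probe for which $P'_a$ uses distance $\lambda$, and note that $\lambda\ge D-H\ge L$. Put $J=J(a,y)$, $u=2J/\lambda$ and $\varphi=(1+u)^\alpha$. Then
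$$\mathrm{KL}(\mathcal G_{\lambda+2J}\|\mathcal G_\lambda)=\frac{8J^2}{s\lambda^\alpha}+\frac{\varphi-1-\log\varphi}{2}\le\frac{8J^2}{s\lambda^\alpha}+u^2\le\frac{12J^2}{V}.$$
The first inequality uses $1\le\varphi\le(1+u)^2$ and $\log(1+u)\ge u-u^2/2$.

For every fixed $y$ and $1\le j\le H$, we have $\mathbb P_a(J\ge j)=2^{1-j}/l$ over the uniform choice of $a$. Hence
$$\mathbb E_aJ^2\le\frac1l\sum_{j\ge1}(2j-1)2^{1-j}=\frac6l .$$
Under $Q$ the probes are chosen independently of $a$, so the chain rule gives $\mathbb E_a\mathrm{KL}(Q\|P'_a)\le72n/(lV)$. Combining (2), (3), Pinsker's inequality and Jensen's inequality,
$$\mathbb E_aP_a(E)\le\frac{n+1}{k}+6\sqrt{\frac n{lV}}\le\frac1{12}.$$
Doubling proves the claim.

**Summing over hosts.** The algorithm is correct with probability at least $2/3$. So each mobile host takes part in at least $n+1$ probes with probability at least $1/2$. A probe involves two hosts, so the expected total is at least $M(n+1)/4$. This gives (1). ∎

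**Corollary 1.** *Fix $\alpha\in(0,2]$. If $l\ge3$, $p/l$ exceeds a constant depending on $\alpha$, and $1\le s\le(p/l)^{(2-\alpha)/3}$, then*
$$N_\alpha(p,l,s)\ge c\,p\,(slp^\alpha)^{1/(1+\alpha)}.$$

*Proof:* Take $L=(p/(sl))^{1/(1+\alpha)}$. Then $lsL^\alpha=p/L$, and the upper bound on $s$ is equivalent to $sL^\alpha\le L^2$. ∎

For fixed $l$ and $s=1$, this is $\Omega(p^{3/2})$ under independent link noise and $\Omega(p^{5/3})$ under fully correlated link noise.

## V. Algorithms

Our algorithms insert the hosts in a uniformly random order $x_1,\dots,x_p$. Let $T_i$ be the tree spanned by the first $i$ hosts, with nodes of degree two suppressed and with root $x_1$. Let $h_i$ count edges in $T_i$. We start from the single edge $T_2$ and store only topologies. The algorithms abort if a stored degree ever exceeds $l$.

The path from $x=x_{i+1}$ meets $T_i$ at a point $z$, which is an internal node of $\mathcal T$. The **target** $t$ is $z$ if $z$ is a node of $T_i$. Otherwise $t$ is the lower endpoint of the edge containing $z$.

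We look for $t$ using quartet tests. Given distinct nodes $u,w$ of $T_i$, choose a leaf $b$ such that $w$ lies on the path from $u$ to $b$. Choose leaves $a,a'$ in two different directions from $u$, neither leading to $w$. If $u$ is a leaf, take $a=a'=u$. Internal degrees are at least three, so we can take $a,a'$ within $1+\log_2p$ edges of $u$, and $b$ within that many edges of $w$.

One sample of the **test** $(u,w)$ is
$$Y=\tfrac12\big(\tilde d(x,a)-\tilde d(x,b)+\tilde d(a',b)-\tilde d(a',a)\big),\tag{4}$$
where each $\tilde d$ is a fresh probe and $\tilde d(a,a)=0$. Its scale is at most the largest scale of these probes. Write $\mu(u,w)=\mathbb EY$.

**Lemma 1.** *Let $u$ be a proper ancestor of $w$, and let $u'$ be the child of $u$ leading to $w$.*

*(a) If $t$ is in the subtree of $w$, then $\mu(u,w)\ge h_i(u,w)$.*

*(b) If $t$ is not in the subtree of $u'$, then $\mu(u,w)\le0$.*

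*(c) The mean $\mu(t,\operatorname{parent}(t))$ is $0$ if $z=t$, and at least $1$ otherwise.*

*Proof:* The mean of (4) is the signed distance from $u$ to the projection of $x$ on the path from $a$ to $b$, counted positively towards $b$. In (a), the projection lies at or beyond $w$, or is a node of $\mathcal T$ inside the edge above $w$. Either way it is at least $h_i(u,w)$ edges of $\mathcal T$ from $u$. In (b), it lies between $a$ and $u$. In (c), it is $z$. ∎

**Lemma 2** (Selection)**.** *There is a procedure* SELECT *that, given $m$ tests and parameters $\nu,\rho>0$ and $0<\delta\le1/10$, always draws $O(m(1+\nu/\rho^2)\log(1/\delta))$ samples and reports one test or none. If all tests have scale at most $\nu$, then with probability at least $1-\delta$:*

- *it does not report a test of mean at most $0$;*
- *it reports a test whenever some test has mean at least $\rho$.*

**Lemma 3** (Sampling)**.** *With probability at least $1-p^{-2}$ over the order, for all $i\ge2$ and all nodes $u,w$ of $T_i$,*
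$$h(u,w)\le C\,(p/i)\,\big(h_i(u,w)+\Lambda\big).$$

The following routine returns $v$ if $v=t$, and otherwise the neighbor of $v$ leading to $t$.

> **Algorithm 1** DIRECTION$(v,\nu,\delta)$
>
> Run SELECT below with scale $\nu$, gap $\rho=1$ and error $\delta/2$.
> 1. If $v$ is not the root, apply SELECT to the single test $(\operatorname{parent}(v),v)$. If it reports none, return $\operatorname{parent}(v)$.
> 2. Apply SELECT to the tests $(v,w)$ for the children $w$ of $v$. Return the reported child, or $v$ if there is none.

For $\nu\ge1$ it uses $O(l\nu\log(1/\delta))$ probes. By Lemmas 1 and 2, it is correct with probability at least $1-\delta$ if its tests have scale at most $\nu$.

### A. Fixed-Scale Noise and Packet Pairs

**Theorem 3.** *For $\alpha=0$ and $s\ge1$, the topology can be recovered with probability at least $1-1/p$ using $O(spl\log p)$ probes. Hence $N_0(p,l,s)=\Theta(spl\log p)$ for $3\le l\le p$.*

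*Proof:* Suppose every test between adjacent nodes has scale at most $\nu$, where $\nu\ge1$. We show that one insertion takes $O(l\nu\Lambda)$ probes and fails with probability $O(p^{-3})$.

Give each node of $T_i$ weight $1$. In each step, choose a node $v$ such that every component of $T_i-v$ has at most half the total weight. Call DIRECTION$(v,\nu,1/10)$ and halve the weight of every node inconsistent with the answer.

Let $\Phi$ be the total weight of the nodes other than $t$, divided by the weight of $t$. Initially $\Phi\le2p$. A correct answer halves at least half of the weight outside $t$, so it multiplies $\Phi$ by at most $3/4$. A wrong answer at most doubles $\Phi$. Each step therefore multiplies $\mathbb E\Phi$ by at most $\frac9{10}\cdot\frac34+\frac1{10}\cdot2=\frac78$.

After $O(\Lambda)$ steps, $\mathbb P(\Phi\ge1)\le p^{-3}$, and when $\Phi<1$ the heaviest node is $t$. A further $O(\nu\Lambda)$ samples of the test in Lemma 1(c) decide whether $x$ attaches at $t$ or on the edge above it.

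Take $\nu=s$ and sum over the insertions. The matching lower bound is Theorem 1. ∎

Now suppose each edge adds independent centered noise of scale at most $s$. A **synchronized packet pair** measures the paths from one host to two others, with the same noise on their shared edges. We count it as two probes.

**Theorem 4.** *With independent edge noise, $s\ge1$ and synchronized packet pairs, the topology can be recovered with probability at least $1-1/p$ using $O(spl\log^3p)$ probes.*

*Proof:* Sample (4) using one pair from $x$ to $a,b$ and one from $a'$ to $a,b$. If $a'=a$, the second is an ordinary probe. In each difference, all noise cancels except on the path from $a$ to $b$. For adjacent $u,w$, this path has $O(\Lambda)$ edges in $T_i$. On the event of Lemma 3, the preceding proof therefore applies with $\nu=Cs(p/i)\Lambda$. The total cost is $\sum_iO(ls(p/i)\Lambda^2)=O(spl\Lambda^3)$. ∎

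### B. Accumulating Noise

We return to ordinary probes and fix $\alpha\in(0,1]$. The algorithm interleaves the two strategies of Section IV-B. One reduces the height of the part of the tree that may contain $t$, and with it the noise. The other reduces its number of nodes.

A **region** $R$ is a connected set of nodes of $T_i$. Depths in $R$ are measured in edges from its top node, and its height is the largest depth. Put
$$S=s(p/i)^\alpha,\qquad\nu(r)=C_0S(r+\Lambda)^\alpha,$$
where $C_0$ is a large constant. On the event of Lemma 3, we have the following bound.

**(★)** *If $t\in R$ and $R$ has height at most $r$, then every test whose nodes lie in or adjacent to $R$ has scale at most $\nu(r)$.*

Indeed, $x$ is within two edges of $t$ in $T_{i+1}$. All hosts used by the test are therefore within $O(r+\Lambda)$ edges of one another in $T_{i+1}$, and Lemma 3 applies to that tree.

> **Algorithm 2** TRIM$(R,r,\delta)$, for an integer height bound $r\ge4$
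> 1. Set $\rho=\lfloor r/4\rfloor$. Let $U$ be the set of nodes of $R$ at depth $2\rho$ that have a descendant in $R$ at depth $3\rho$.
> 2. For $w\in U$, let $u_w$ be its ancestor at depth $\rho$. Apply SELECT to the tests $(u_w,w)$ with parameters $\nu(r),\rho,\delta$.
> 3. If $(u_w,w)$ is reported, restrict $R$ to the subtree of $u_w$. Otherwise restrict $R$ to depths less than $3\rho$.
> 4. Set $r\leftarrow r-\rho$.

The new region has height at most $r-\rho\le7r/8$. Suppose $t\in R$ and SELECT succeeds. If $(u_w,w)$ is reported, then $t$ is below $u_w$ by Lemma 1(b). If nothing is reported, then by Lemma 1(a) no node of $U$ is above $t$, so $t$ has depth less than $3\rho$. In both cases $t$ remains in $R$.

The nodes of $U$ head disjoint paths of $\rho$ edges, so $|U|\le|R|/\rho$. For $r\ge\Lambda$, the cost of TRIM is therefore
$$O\big((|R|/r+|R|Sr^{\alpha-3})\log(1/\delta)\big).\tag{5}$$

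Running every step at high confidence would lose a logarithmic factor. We instead search at constant confidence and check the result. The check needs care, because a wrong candidate may be far from $x$, where the noise is larger than the check anticipates. The next lemma gives an estimator that is safe in that case, at a cost depending only on the square root of the larger scale.

**Lemma 4** (Certification)**.** *Let $1\le\nu_0\le\nu_1\le p^4$. There is a procedure that draws $O(\nu_0\Lambda^2+\sqrt{\nu_1}\,\Lambda^{3/2})$ samples of a variable $Y$ and either refuses or returns an estimate of $\mathbb EY$, such that:*

*(a) if $Y$ has scale at most $\nu_1$, it returns an estimate with error at least $1/2$ with probability at most $p^{-7}$;*

*(b) if $Y$ has scale at most $\nu_0$, it refuses with probability at most $p^{-7}$.*

The search uses the schedule
$$n_j=\frac{2i}{2^j},\qquad r_j=\Lambda+\Big(\frac{n_j}{lS}\Big)^{1/(1+\alpha)}+\Big(\frac{n_j}{l}\Big)^{1/3}.$$

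> **Algorithm 3** INSERT$(x,T_i)$
> 1. Let $R$ be all of $T_i$ and let $r=i$. While $r>\Lambda r_0$, call TRIM$(R,r,p^{-4})$. Save the result as $(R^*,r^*)$.
> 2. Make up to $\lceil4\log_2p\rceil$ attempts, each starting from $(R,r)=(R^*,r^*)$.
>    - **Search.** For rounds $j=0,1,\dots$, until $R$ is a single node $\hat t$:
>      - While $r>r_j$, call TRIM$(R,r,2^{-j}r_j/(100r))$.
>      - Choose $v\in R$ such that each component of $R-v$ has at most $|R|/2$ nodes. Call DIRECTION$(v,\nu(r_j),2^{-j}/100)$. Replace $R$ by $\{v\}$ or by the component containing the answer. If the answer is outside $R$, abandon the attempt.
>    - **Check.** Abandon the attempt if $\hat t$ is the root. Otherwise apply Lemma 4, with $\nu_0=\nu(0)$ and $\nu_1=\nu(\Lambda r_0)$, to the test $(\operatorname{parent}(\hat t),\hat t)$ and to the tests $(\hat t,w)$ for all neighbors $w$. Call a test *positive* if its estimate exceeds $1/2$. Accept if there is no refusal, the first test is positive, and no test towards a child is positive.
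> 3. At the first acceptance, attach $x$ on the edge above $\hat t$ if $(\hat t,\operatorname{parent}(\hat t))$ is positive, and at $\hat t$ otherwise. If no attempt is accepted, abort.

**Theorem 5.** *Fix $\alpha\in(0,1]$, and let $3\le l\le p$ and $1\le s\le p$. Repeated use of* INSERT *recovers the topology with probability at least $1-1/p$. Its expected number of probes is*
$$O_\alpha\Big(p\,(slp^\alpha)^{1/(1+\alpha)}+spl\,(p/l)^{\alpha/3}+spl\log^4p\Big).\tag{6}$$

*Proof:* **Correctness.** Assume that the event of Lemma 3 holds and that $T_i$ is correct. Step 1 makes $O(\Lambda)$ calls to TRIM, so $t\in R^*$ except with probability $O(\Lambda p^{-4})$. Assume this too.

Every candidate lies in $R^*$. By (★), all tests in a check have scale at most $\nu_1$, even if the search has erred. By Lemma 4(a), except with probability $O(l\Lambda p^{-7})$, every estimate returned during this insertion has error below $1/2$. Lemma 1 then shows that an accepted candidate equals $t$ and that $x$ is attached correctly.

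Consider the calls to TRIM in one round $j$. Their ratios $\theta=r_j/r$ are below $1$ and grow by a factor of at least $8/7$ per call. Hence
$$\sum\theta\le8,\qquad\sum\theta\log(1/\theta)=O(1).\tag{7}$$
Until the first error, $t\in R$ and (★) applies. A search therefore fails with probability at most $\sum_j9\cdot2^{-j}/100=0.18$.

If $\hat t=t$, then (★) for the region $\{t\}$ shows that the tests in the check have scale at most $\nu_0$. By Lemma 4, each attempt is thus accepted with probability at least $1/2$. All attempts fail with probability at most $p^{-4}$. Summing over the insertions and adding the error of Lemma 3 gives a total failure probability below $1/p$.

**Cost of an attempt.** In round $j$ we have $|R|\le n_j$, so there are $O(\Lambda)$ rounds. The definition of $r_j$ gives
$$n_j/r_j\le lSr_j^\alpha,\qquad n_jSr_j^{\alpha-3}\le lSr_j^\alpha .$$
By (5), a call to TRIM with $|R|\le n_j$ and $r>r_j$ therefore costs
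$$O\big((r_j/r)\,lSr_j^\alpha\log(1/\delta)\big).\tag{8}$$
By (7), round $j$ costs $O((j+1)lSr_j^\alpha)$, including its call to DIRECTION. Since $r_j\le\Lambda+2^{-j/3}r_0$, the whole search costs $O_\alpha(lSr_0^\alpha+lS\Lambda^3)$.

For the check, $\nu_0=O(S\Lambda)$ and $\nu_1=O(Sr_0^\alpha\Lambda)$. It uses at most $l+1$ tests, each at a cost of
$$O\big(S\Lambda^3+\sqrt{Sr_0^\alpha}\,\Lambda^2\big)=O(S\Lambda^3+Sr_0^\alpha+\Lambda^4).$$
These bounds hold whether or not errors occur.

**Total cost.** By (8) with $j=0$ and $r>\Lambda r_0$, Step 1 costs $O(lSr_0^\alpha)$. If nothing has failed before Step 2, the expected number of attempts is at most $2$. Otherwise there are $O(\Lambda)$ attempts, and this case has probability at most $1/p$. Expanding $r_0$ and using $Si^\alpha=sp^\alpha$, the expected cost of insertion $i$ is
$$O_\alpha\Big((slp^\alpha)^{1/(1+\alpha)}+lS(i/l)^{\alpha/3}+lS\Lambda^3+l\Lambda^4\Big).$$
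Finally, $\sum_{i\le p}i^{-2\alpha/3}=O(p^{1-2\alpha/3})$ and $\sum_{i\le p}(p/i)^\alpha=O(p\Lambda)$. Summing over $i$ gives (6). ∎

**Corollary 2.** *Fix $\alpha\in(0,1]$. If $3\le l\le p/(\log p)^{12/\alpha}$ and $1\le s\le(p/l)^{(2-\alpha)/3}$, then*
$$N_\alpha(p,l,s)=\Theta_\alpha\big(p\,(slp^\alpha)^{1/(1+\alpha)}\big).$$
*In particular, for $\alpha=1$ the complexity in this range is $\Theta\big((\sigma/\gamma)\sqrt l\,p^{3/2}\big)$.*

*Proof:* The bound on $l$ makes the third term of (6) at most the second. The bound on $s$ makes the second at most the first. Corollary 1 gives the lower bound. ∎

**Remark.** The extra cost is caused by depth. Let $\alpha=s=1$, let $p/l$ be large, and let $\log p\le D\le\sqrt{p/l}$. Consider trees whose paths have at most $CD$ edges, for a suitable constant $C$. Theorem 2 shows that they require $\Omega(plD)$ probes. Theorem 3, applied with scale $CD$, shows that $O(plD\log p)$ probes suffice.

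## VI. Conclusion

Under fixed-scale additive noise with $\sigma\ge\gamma$, the guarantee of PEARLRECONSTRUCT can be improved by exactly one logarithmic factor. Its independence of the shape of the tree does not survive when noise is added link by link. For bounded degree and fixed $\sigma/\gamma\ge1$, the worst-case cost is then $\Theta(p^{3/2})$, while synchronized packet pairs keep it nearly linear.

Two questions remain open. One is whether the lower bound is tight for correlated link noise, where it reaches $\Omega(p^{5/3})$. The other is how the complexity changes when packet pairs are only partly synchronized.

## Appendix

*Proof of Lemma 2:* A *vote* of a test is the indicator that the average of $\lceil20\nu/\rho^2\rceil$ fresh samples exceeds $\rho/2$. By the subgaussian tail bound, a vote equals $1$ with probability at least $0.9$ if the mean is at least $\rho$. It equals $1$ with probability at most $0.1$ if the mean is at most $0$.

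Median elimination [14] takes $m$ Bernoulli sources and always uses $O(m\log(1/\delta))$ draws. With probability at least $1-\delta/2$, it returns a source whose mean is within $0.1$ of the largest. Apply it to the votes. Then draw $O(\log(1/\delta))$ new votes of the returned test, and report that test if a majority equal $1$.

If some test has mean at least $\rho$ and median elimination succeeds, the returned test has vote probability at least $0.8$. If the returned test has mean at most $0$, its vote probability is at most $0.1$. In either case, Hoeffding's inequality shows that the majority decides correctly with probability at least $1-\delta/2$. ∎

*Proof of Lemma 3:* Fix $i$ and nodes $u,w$ of $\mathcal T$ whose path has $m$ interior nodes. At each interior node, choose a host that branches off the path there. These $m$ hosts are distinct. Let $Z$ count those among $x_1,\dots,x_i$. If $u,w$ are nodes of $T_i$, each counted host makes its branching point a node of $T_i$. Hence $h_i(u,w)\ge Z$.

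The variable $Z$ is hypergeometric with mean $mi/p$, and Chernoff's bound applies to it [21]. If $mi/p\ge64\Lambda$, then
$$\mathbb P\big(Z<mi/(2p)\big)\le e^{-mi/(8p)}\le p^{-8}.$$
There are at most $4p^3$ choices of $(i,u,w)$. So with probability at least $1-p^{-2}$, we have $m\le(p/i)\max\{2h_i(u,w),64\Lambda\}$ whenever $u,w$ are nodes of $T_i$. Since $h(u,w)\le m+1$, the lemma follows. ∎

*Proof of Lemma 4:* Let $\mu=\mathbb EY$, and set
$$\omega=10\sqrt{\nu_0\Lambda},\qquad n=\big\lceil C_1(\nu_0\Lambda^2+\sqrt{\nu_1}\,\Lambda^{3/2})\big\rceil$$
for a large constant $C_1$. For large $p$ we have $n+1\le p^5$. Draw $Y_0,\dots,Y_n$ and let $I=[Y_0-\omega,Y_0+\omega]$. Refuse if some sample lies outside $I$. Otherwise return the average of $Y_1,\dots,Y_n$.

For (b), a refusal requires a sample at distance more than $\omega/2$ from $\mu$. This has probability at most $2(n+1)e^{-\omega^2/(8\nu_0)}\le p^{-7}$.

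For (a), condition on $Y_0$. Let $q=\mathbb P(Y\notin I)$ and $q_0=7\Lambda/n\le1/2$. If $q>q_0$, the procedure returns an estimate with probability at most $e^{-qn}\le p^{-7}$.

Suppose instead that $q\le q_0$. If $q>0$, Jensen's inequality gives, for every real $\lambda$,
$$\exp\big(\lambda\,\mathbb E[Y-\mu\mid Y\notin I]\big)\le e^{\nu_1\lambda^2/2}/q .$$
Optimizing over $\lambda$ yields $|\mathbb E[Y-\mu\mid Y\notin I]|\le\sqrt{2\nu_1\log(1/q)}$. The function $q\sqrt{\log(1/q)}$ increases on $(0,1/2]$, and $\log(1/q_0)\le5\Lambda$. Hence, for large $C_1$,
$$\big|\mathbb E[Y\mid Y\in I]-\mu\big|\le\frac q{1-q}\sqrt{2\nu_1\log(1/q)}\le2q_0\sqrt{10\nu_1\Lambda}\le\frac14 .$$
If $q=0$, the left side is zero.

Given that there is no refusal, $Y_1,\dots,Y_n$ are independent with the law of $Y$ conditioned on $I$, an interval of length $2\omega$. By Hoeffding's inequality, their average differs from $\mathbb E[Y\mid Y\in I]$ by at least $1/4$ with probability at most $2e^{-n/(32\omega^2)}\le p^{-7}$. This proves (a). ∎
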